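# A Short Proof of the Evaluation of Epistemic Forgetting Operators for Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beierle, Hahn, Howey, Kern-Isberner, and Sauerwald evaluate seven kinds of forgetting for ranking functions against 22 postulates from belief contraction and answer set programming. We give a short, self-contained proof of this evaluation in their setting of finite signatures and contingent formulas. Five of the seven kinds are instances of one operation of Spohn, and the other two are existential quantification. The satisfied postulates follow from these two descriptions, and all violations come from one family of ranking functions over three atoms. The original statement needs a correction: non-minimal c-contractions need not satisfy Belief Equivalence or Extensional Belief Equivalence, and we determine exactly when they do. For every violated postulate, the proof also shows whether all or only some operators of the class violate it.

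## 1. Introduction

An agent can forget by dropping atoms from its language or by withdrawing a belief. The first view underlies variable elimination and forgetting in answer set programming (ASP) [5, 6], and the second underlies AGM contraction [1]. Beierle et al. [3] compare both views for Spohn's ranking functions [13]. Their main result is a table that evaluates seven kinds of operators against 22 postulates [3, Section 8]. Its proof treats the operators largely one at a time. It takes 23 propositions, draws on preparatory sections and an external representation theorem, and uses fifteen counterexamples for c-contractions alone.

In this article, we treat the operators together. Once a c-contraction is parametrized by the *posterior rank* $\delta$ of the forgotten formula, conditionalization and the four classes of c-contractions differ only in the choice of $\delta$. Most violations can then be read off a single computation in which $\delta$ is left open. The same prior also separates the remaining operators from the AGM postulates.

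The contributions are the following:

- a proof of the complete, corrected table from the definitions, using no earlier result;
- one family of ranking functions that witnesses every violation;
- a distinction between postulates violated by every operator of a class and those violated only by some;
- a refutation of two entries of the original table, with an exact criterion to replace them.

Section 2 fixes notation, and Section 3 presents the operators and postulates. Section 4 states the theorem. Sections 5 and 6 prove its positive and negative parts. Section 7 discusses related work, and Section 8 concludes.

## 2. Basics on Logic and Ordinal Conditional Functions

### 2.1. Propositional Logic

For a finite signature $\Sigma$, let $\mathcal L_\Sigma$ be its propositional language, $\Omega_\Sigma$ its set of worlds, and $\mathrm{Cn}$ the consequence operator of $\mathcal L_\Sigma$. We write $AB$ for $A\wedge B$ and $\bar A$ for $\neg A$, and we identify a world with its complete conjunction. A formula is *contingent* if it has both a model and a countermodel.

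The *minimal signature* $V_A$ of $A$ is the set of atoms on which the truth value of $A$ depends. These atoms occur in $A$ and determine its truth value. Equivalent formulas have the same minimal signature, and $V_{AC}\subseteq V_A\cup V_C$.

The formula $\exists V.F$ results from eliminating the atoms $V$ from $F$. It holds in the worlds that agree outside $V$ with some model of $F$. Thus it follows from $F$, and it is equivalent to $F$ if $F$ mentions no atom of $V$. Consequently, eliminating $\Sigma\setminus\Gamma$ from a deductively closed set $K$ and closing in $\mathcal L_\Gamma$ gives $K\cap\mathcal L_\Gamma$. We write the marginalized belief sets of [3] in this form.

### 2.2. Ordinal Conditional Functions

An *ordinal conditional function* (OCF), or *ranking function*, is a map $\kappa:\Omega_\Sigma\to\mathbb N$ whose zero set $Z=\kappa^{-1}(0)$ is non-empty. Worlds removed by conditionalization are given rank $\infty$. Put $\kappa(F)=\min\{\kappa(\omega):\omega\models F\}$, with $\min\varnothing=\infty$, and let $M(F)$ be the set of models of $F$ of least rank.

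The belief set $\mathrm{Bel}(\kappa)$ consists of the $F\in\mathcal L_\Sigma$ with $\kappa(\bar F)>0$. Its set of models is $Z$. Over a fixed signature, inclusion of belief sets is therefore reverse inclusion of zero sets, and intersection of belief sets is union of zero sets.

The OCF $\kappa$ *accepts* a conditional $(G|F)$ over $\Sigma$ if $\kappa(FG)<\kappa(F\bar G)$. It *entails* an OCF $\lambda$ if it accepts every conditional that $\lambda$ accepts. Mutual entailment is *equivalence*, written $\cong$. For OCFs over the same signature,

$$\kappa\cong\kappa'\quad\text{iff}\quad\text{for all }F,G:\ \ \kappa(F)<\kappa(G)\Leftrightarrow\kappa'(F)<\kappa'(G).\tag{1}$$

Indeed, acceptance is such a comparison. Conversely, $\kappa(F)<\kappa(G)$ iff $\kappa(F\bar G)<\kappa(G)$, which says that $\kappa$ accepts $(\bar G\,|\,F\vee G)$. In particular, equivalent OCFs have the same sets $M(F)$ and the same beliefs.

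Two OCFs are *linearly equivalent* if $\kappa'=q\kappa$ for a rational $q>0$. For $\Gamma\subseteq\Sigma$, the *marginal* $\kappa_{\downarrow\Gamma}$ gives each $\omega\in\Omega_\Gamma$, read as a formula, the rank $\kappa(\omega)$. It agrees with $\kappa$ on $\mathcal L_\Gamma$, so $\kappa$ entails it.

## 3. Forgetting Operators and Postulates

The definitions in Sections 3.1 and 3.2 are those of [3].

### 3.1. Operators

A forgetting operator maps an OCF $\kappa$ over any finite signature $\Sigma$ and a contingent formula $A$ to an OCF $\kappa^\circ_A$. Let $S=\Sigma\setminus V_A$.

- *Marginalization* (Marg): $\kappa^\circ_A=\kappa_{\downarrow S}$.
- *Lifted marginalization* (Lift): $\kappa^\circ_A(\omega)=\kappa(\exists V_A.\omega)$ for $\omega\in\Omega_\Sigma$.
- *Conditionalization* (Cond): $\kappa^\circ_A(\omega)=\kappa(\omega)-\kappa(\bar A)$ for $\omega\models\bar A$. The other worlds are removed.
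- *Strategic c-contraction*: $\kappa^\circ_A(\omega)=\kappa(\omega)-\kappa(\bar A)$ for $\omega\models\bar A$, and $\kappa^\circ_A(\omega)=\kappa(\omega)-\kappa(\bar A)+\gamma$ for $\omega\models A$.

In the last case, a *strategy* $\sigma$ selects the integer $\gamma=\sigma(\kappa,A)\ge\kappa(\bar A)-\kappa(A)$, with the same value for equivalent formulas. Four classes arise by imposing one condition on all $\kappa$ and $A$:

- *c-ignoration* (Ign): $\gamma=\kappa(\bar A)-\kappa(A)$;
- *c-revocation* (Rev): $\gamma>\kappa(\bar A)-\kappa(A)$;
- *minimal c-contraction* (Min): $\gamma=\kappa(\bar A)$;
- *non-minimal c-contraction* (NonMin): $\gamma\ne\kappa(\bar A)$.

### 3.2. Postulates

Write $K=\mathrm{Bel}(\kappa)$ and $K_A=\mathrm{Bel}(\kappa^\circ_A)$, and let $Z_A$ be the zero set of $\kappa^\circ_A$. Primes refer to a second OCF $\kappa'$ over $\Sigma$. We abbreviate the names of the AGM postulates to (A1)–(A7).

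| Postulate | Requirement |
|---|---|
| (A1) | $K_A\subseteq K$ |
| (A2) | if $A\notin K$, then $K\subseteq K_A$ |
| (A3) | $A\notin K_A$ |
| (A4) | $K\subseteq\mathrm{Cn}(K_A\cup\{A\})$ |
| (A5) | if $A\equiv C$, then $K_A=K_C$ |
| (A6) | $K_A\cap K_C\subseteq K_{AC}$ |
| (A7) | if $A\notin K_{AC}$, then $K_{AC}\subseteq K_A$ |
| (CF) | $K_{AC}$ is one of $K_A$, $K_C$, $K_A\cap K_C$ |
| (W) | $\kappa$ entails $\kappa^\circ_A$ |
| (wC) | $\mathrm{Cn}(K\cap\mathcal L_S)\subseteq\mathrm{Cn}(K_A)$ |
| (sC) | $\mathrm{Cn}(K_A)\subseteq\mathrm{Cn}(K\cap\mathcal L_S)$ |
| (CP) | $\mathrm{Cn}(K_A)=\mathrm{Cn}(K\cap\mathcal L_S)$ |
| (wE) | if $K=K'$, then $K_A=K'_A$ |
| (E) | if $\kappa\cong\kappa'$, then $\kappa^\circ_A\cong(\kappa')^\circ_A$ |
| (BE) | if $\kappa\cong\kappa'$, then $K_A=K'_A$ |
| (EBE) | if $\kappa\cong\kappa'$ and $A\equiv C$, then $K_A=K'_C$ |
| (LE) | if $\kappa,\kappa'$ are linearly equivalent, so are $\kappa^\circ_A,(\kappa')^\circ_A$ |
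| (OI) | $(\kappa^\circ_A)^\circ_B\cong(\kappa^\circ_B)^\circ_A$ |
| (PP) | if $\kappa$ entails $\lambda$, then $\kappa^\circ_A$ entails $\lambda$ |
| (NP) | if $\kappa^\circ_A$ entails $\lambda$, then $\kappa$ entails $\lambda$ |
| (EP) | $(\kappa^\circ_A)_{\downarrow\Gamma}=\kappa_{\downarrow\Gamma}$ |
| (BP) | $K_A\cap\mathcal L_\Gamma=K\cap\mathcal L_\Gamma$ |

Here $\lambda$ ranges over OCFs whose signature is disjoint from $V_A$, and $\Gamma$ ranges over subsets of $\Sigma$ containing no atom that occurs in $A$.

As in the proofs of [3], the second step of (OI) for Marg removes those atoms that are still present. For Cond, (OI) concerns the pairs with $\bar A\bar B$ consistent, since otherwise neither side is defined. If the conjunction $AC$ in (A6), (A7), or (CF) is inconsistent, all the defining formulas return $\kappa$. Our proofs cover this case.

### 3.3. Shifts

For a c-contraction, substitute $\delta=\gamma+\kappa(A)-\kappa(\bar A)\ge0$. Then

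$$\kappa^\circ_A(\omega)=\begin{cases}\kappa(\omega)-\kappa(A)+\delta&\text{if }\omega\models A,\\ \kappa(\omega)-\kappa(\bar A)&\text{if }\omega\models\bar A.\end{cases}\tag{2}$$

This is Spohn's $(\bar A,\delta)$-conditionalization [13]. We call any operator of this form a *shift*. Five of the seven kinds are shifts:

| Cond | Ign | Rev | Min | NonMin |
|:-:|:-:|:-:|:-:|:-:|
| $\delta=\infty$ | $\delta=0$ | $\delta>0$ | $\delta=\kappa(A)$ | $\delta\ne\kappa(A)$ |

Choosing a strategy is the same as choosing $\delta(\kappa,A)\in\mathbb N$ independently of the syntax of $A$.

## 4. Evaluation: Overview

**Theorem 4.1.** *With the definitions of Section 3, the following table holds. The sign ✓ means that every operator of the class satisfies the postulate, ✗ that none does, and ◐ that some do and some do not.*

| | Marg | Lift | Cond | Ign | Rev | Min | NonMin |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
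| (A3), (A5) | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| (A1) | ✓ | ✓ | ✗ | ✓ | ✗ | ✓ | ✗ |
| (A2), (A4), (A7), (CF) | ✗ | ✗ | ✓ | ✗ | ✓ | ✓ | ◐ |
| (A6) | ✓ | ✗ | ✓ | ✗ | ✓ | ✓ | ◐ |
| (W) | ✓ | ✗ | ✗ | ✗ | ✗ | ✗ | ✗ |
| (wC), (sC), (CP), (wE), (PP), (NP), (EP), (BP) | ✓ | ✓ | ✗ | ✗ | ✗ | ✗ | ✗ |
| (E) | ✓ | ✓ | ✓ | ✗ | ◐ | ✗ | ◐ |
| (OI) | ✓ | ✓ | ✓ | ✗ | ✗ | ✗ | ✗ |
| (BE), (EBE) | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ◐ |
| (LE) | ✓ | ✓ | ✓ | ✓ | ◐ | ✓ | ◐ |

*Moreover, for every strategic c-contraction:*

*(a) Each of (BE) and (EBE) holds iff $\delta(\kappa,A)=0\Leftrightarrow\delta(\kappa',A)=0$ for all $A$ and all $\kappa\cong\kappa'$.*

*(b) (LE) holds if $\sigma(q\kappa,A)=q\,\sigma(\kappa,A)$ for all $A$ and all linearly equivalent OCFs $\kappa,q\kappa$ that are not identically zero.*

In [3], a violation is established by exhibiting one choice of parameters. Both ✗ and ◐ give a violation in that sense. Theorem 4.1 thus contains the evaluation of [3], subject to three remarks.

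1. **(BE) and (EBE) for NonMin.** These are asserted without restriction in [3, Propositions 10.2 and 10.3], but Proposition 6.3 below refutes them. When $\kappa(A)>0$, a non-minimal strategy may choose $\delta=0$ for $\kappa$ and $\delta>0$ for an equivalent OCF. Part (a) is the exact replacement.
2. **(CF) for Cond.** The table of [3] marks this as violated, whereas [3, Proposition 9.12] states that it holds. The proposition is right.
3. **(LE) for Rev and NonMin.** In [3], this is proved under the hypothesis (Mult), which is the identity in (b) for *all* $\kappa$. For the zero OCF and $q=2$, that identity forces $\gamma=0$, which neither class allows. Part (b) has a weaker hypothesis, and Proposition 5.4 shows that both classes can meet it.

## 5. Evaluation: Satisfied Postulates

### 5.1. Marginalization and Conditionalization

Taking minima over the models of a formula $F$ of the posterior language gives

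$$\kappa^\circ_A(F)=\kappa(\exists V_A.F)\ \ \text{for Marg and Lift},\qquad \kappa^\circ_A(F)=\kappa(F\bar A)-\kappa(\bar A)\ \ \text{for Cond}.\tag{3}$$

**Proposition 5.1.** *Marg, Lift, and Cond satisfy (E), (LE), and (OI).*

*Proof.* By (3), comparing two posterior ranks amounts to comparing the prior ranks of two formulas that do not depend on $\kappa$. So (1) gives (E). Both expressions in (3) are homogeneous in $\kappa$, which gives (LE). Forgetting $A$ and then $B$ assigns to $F$ the rank $\kappa(\exists(V_A\cup V_B).F)$ or $\kappa(F\bar A\bar B)-\kappa(\bar A\bar B)$, respectively. Both are symmetric in $A$ and $B$. ∎

**Proposition 5.2.** *The other entries ✓ for Marg and Lift hold.*

*Proof.* By (3), $\kappa^\circ_A$ and $\kappa$ agree on $\mathcal L_S$. This gives (PP), (NP), (EP), and (BP). It also gives (W) for Marg, whose posterior language is $\mathcal L_S$. A world has rank 0 after Lift iff its $S$-part has rank 0 after Marg. Hence

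$$K_A=K\cap\mathcal L_S\ \ \text{for Marg},\qquad K_A=\mathrm{Cn}(K\cap\mathcal L_S)\ \ \text{for Lift}.\tag{4}$$

This gives (A1), (wC), (sC), and (CP). It shows that $K_A$ depends only on $K$ and $V_A$, which gives (A5), (wE), (BE), and (EBE). For Marg it gives (A6), because $V_{AC}\subseteq V_A\cup V_C$.

For (A3), take a world in $Z$ and reassign the atoms of $V_A$ so that $A$ is false. By (4), the resulting world is a model of $K_A$. ∎

### 5.2. Shifts

**Proposition 5.3.** *The other entries ✓ for shifts hold, and so do (a) and (b).*

*Proof.* By (2),

$$Z_A=M(\bar A)\cup M(A)\ \ \text{if }\delta=0,\qquad Z_A=M(\bar A)\ \ \text{if }\delta>0.\tag{5}$$

**[(A3), (A5).]** The set $Z_A$ contains a model of $\bar A$ and does not depend on the syntax of $A$.

**[(a), (BE), (EBE).]** Equivalent OCFs share the disjoint non-empty sets $M(A)$ and $M(\bar A)$. So they yield the same $Z_A$ iff they fall under the same case of (5). With (A5), this proves (a). For Cond, Ign, and Rev, the case is fixed. For Min, it depends only on whether $\bar A\in K$.

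**[(b), (LE).]** Multiplying $\kappa$ and $\gamma$ by $q$ multiplies $\kappa^\circ_A$ by $q$, and the zero OCF is linearly equivalent only to itself. This proves (b). The strategies of Ign and Min meet its hypothesis.

**[(A1).]** We have $Z\subseteq M(A)\cup M(\bar A)$, which settles Ign. For Min, (2) leaves the ranks of the models of $A$ unchanged, and the models of $\bar A$ in $Z$ lie in $M(\bar A)$. So $Z_A=Z\cup M(\bar A)\supseteq Z$.

The remaining entries concern Cond, Rev, and Min. For these we now have

$$Z_A=X\cup M(\bar A),$$

where $X=\varnothing$ for Cond and Rev, and $X=Z$ for Min. This equation is also valid for inconsistent $A$.

**[(A2).]** If $A\notin K$, then $\kappa(\bar A)=0$, so $Z_A\subseteq Z$.

**[(A4).]** Every model of $A$ in $Z_A$ lies in $X\subseteq Z$.

**[(CF), (A6).]** The set $M(\bar A\vee\bar C)$ is $M(\bar A)$, $M(\bar C)$, or their union, according as $\kappa(\bar A)$ is less than, greater than, or equal to $\kappa(\bar C)$. Adding $X$ gives (CF), which implies (A6).

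**[(A7).]** If $A\notin K_{AC}$, some model of $\bar A$ has rank 0 or lies in $M(\bar A\vee\bar C)$. Either way $\kappa(\bar A)\le\kappa(\bar C)$, so $Z_A\subseteq Z_{AC}$. ∎

**Proposition 5.4.** *One operator belongs to both Rev and NonMin and satisfies every postulate marked ◐.*

*Proof.* Let $m$ be the largest rank of $\kappa$, and take $\delta=\max(1,2m)$. Since $\delta>m$, the operator lies in both classes. As a c-revocation, it satisfies (A2), (A4), (A6), (A7), (CF), (BE), and (EBE). It satisfies (LE) by (b). Finally, it puts all models of $\bar A$ strictly below all models of $A$ and keeps the order within each group. The prior order thus determines the posterior order, which gives (E). ∎

## 6. Evaluation: Violated Postulates

For the entries ◐ we need one c-revocation R and one non-minimal c-contraction N:

$$\mathrm R:\ \delta=1,\qquad\qquad \mathrm N:\ \delta=0\text{ if }\kappa(A)\in\{1,2\},\text{ and }\delta=1\text{ otherwise}.$$

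Let $\Sigma=\{a,b,c\}$. For $t=1,2,3$, the left array defines an OCF $\kappa_t$. The right array is the result of forgetting $a$ by an arbitrary shift.

$$
\begin{array}{c|cccc}
\kappa_t&bc&b\bar c&\bar bc&\bar b\bar c\\\hline
a&0&1&1&1\\
\bar a&t&1&t&t
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
(\kappa_t)^\circ_a&bc&b\bar c&\bar bc&\bar b\bar c\\\hline
a&\delta&\delta+1&\delta+1&\delta+1\\
\bar a&t-1&0&t-1&t-1
\end{array}
$$

All three priors have the belief set $\mathrm{Cn}(abc)$, and $\kappa_2\cong\kappa_3$. From now on, $\kappa=\kappa_2$.

**Proposition 6.1.** *Every shift violates (wC), (sC), (CP), (PP), (NP), (EP), (BP), (W), and (wE). Lift violates (W).*

*Proof.* The set $Z_a$ consists of $\bar ab\bar c$ and possibly $abc$. So $K_a$ contains $b$ and $a\leftrightarrow c$, but not $c$.

**[(wC), (CP), (PP), (EP), (BP).]** The belief $c$ is lost. For (PP), take $\lambda=\kappa_{\downarrow\{b,c\}}$.

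**[(sC).]** The belief $a\leftrightarrow c$ does not follow from $bc$.

**[(NP), (W).]** The ranks of $b\bar c$ and $\bar b\bar c$ change from $1,1$ to $0,1$, so $(b|\bar c)$ is newly accepted. For (NP), take $\lambda=(\kappa^\circ_a)_{\downarrow\{b,c\}}$. When Lift forgets $a$, the ranks of $\bar ac$ and $\bar a\bar c$ change from $2,1$ to $0,1$, so $(c|\bar a)$ is newly accepted.

**[(wE).]** The belief $b$ is lost for $t=1$ and kept for $t=2$. ∎

**Proposition 6.2.** *The violations of (A1), (OI), (E), and (LE) stated in Theorem 4.1 hold.*

*Proof.* **[(A1).]** For Cond, Rev, and NonMin, forgetting a formula of rank 0 uses $\delta>0$, so its negation is believed afterwards. Hence $\bar a\in K_a\setminus K$.

**[(OI) for Rev and NonMin.]** After forgetting $a$, the formula $\bar a$ has rank 0. Forgetting $\bar a$ next therefore yields the belief $a$. Symmetrically, the opposite order yields the belief $\bar a$.

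**[(OI) for Ign and Min.]** Forgetting $a$ uses $\delta=0$ and gives both $c$ and $\bar c$ rank 0. Forgetting $c$ next changes nothing, so $b$ is still believed. Forgetting $c$ first loses $b$, because $a\bar b\bar c\in M(\bar c)$. By (A1), $b$ is not regained.

**[(E).]** Each of Ign, Min, R, and N uses the same $\delta\in\{0,1\}$ to forget $a$ in $\kappa_2$ and in $\kappa_3$. The entries $\delta+1$ and $t-1$ are then equal for exactly one of $t=2,3$.

**[(LE).]** R and N use $\delta=1$ to forget $a$ in $\kappa$ and in $2\kappa$. The worlds $abc$ and $ab\bar c$ receive the ranks $1,2$ in the first case and $1,3$ in the second. ∎

**Proposition 6.3.** *Marg, Lift, Ign, and N violate (A2), (A4), (A7), and (CF). Lift, Ign, and N violate (A6). N violates (BE) and (EBE).*

*Proof.* We forget four formulas $F$ that have rank 1 or 2 in $\kappa$. On these, Ign and N both use $\delta=0$, so $Z_F=\{abc\}\cup M(F)$.

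| $F$ | $Z_F$ for Ign and N | $Z_F$ for Lift |
|---|---|---|
| $\bar a$ | $abc,\ \bar ab\bar c$ | models of $bc$ |
| $\bar b$ | $abc,\ a\bar bc,\ a\bar b\bar c$ | models of $ac$ |
| $\bar a\bar b$ | $abc,\ \bar a\bar bc,\ \bar a\bar b\bar c$ | models of $c$ |
| $\bar a\vee\bar b$ | $abc,\ \bar ab\bar c,\ a\bar bc,\ a\bar b\bar c$ | models of $c$ |

By (4), the beliefs after Marg are the beliefs after Lift that mention no atom of $V_F$.

**[(A2), (A4).]** We have $a\in K$ and $\bar a\notin K$. Since $K_{\bar a}$ is consistent with $\bar a$, the formula $a$ lies neither in $K_{\bar a}$ nor in $\mathrm{Cn}(K_{\bar a}\cup\{\bar a\})$.

**[(A7), (CF).]** Let $A=\bar a\vee\bar b$ and $C=\bar a\vee b$, so that $AC\equiv\bar a$. The table shows that $A\notin K_{AC}$, $b\in K_{AC}$, and $b\notin K_A$. Also $b\notin K_C$: Marg removes $b$, and for the other operators this follows from (A3), since $b\models C$.

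**[(A6).]** For Lift, Ign, and N, the formula $a\vee b$ lies in $K_{\bar a}\cap K_{\bar b}$ but not in $K_{\bar a\bar b}$.

**[(BE), (EBE).]** Since $\kappa_t(\bar a\bar b)=t$, N forgets $\bar a\bar b$ with $\delta=0$ in $\kappa_2$ and with $\delta=1$ in $\kappa_3$. Only the second posterior believes $a\vee b$, although $\kappa_2\cong\kappa_3$. ∎

Propositions 5.1–5.3 prove (a), (b), and all entries ✓. Propositions 6.1–6.3 prove all entries ✗ and, together with Proposition 5.4, all entries ◐. This completes the proof of Theorem 4.1.

## 7. Related Work and Discussion

The operators, the postulates, and their evaluation are due to Beierle et al. [3], and we know of no other proof of the whole table. Several steps above have counterparts in their proof. They also argue with zero sets, compute these sets for c-contractions, and derive (LE) by scaling. The two clauses used against (CF) follow the pattern of their counterexample for marginalization.

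The tools for the positive part are known. Equation (2) is Spohn's [13]. The end of the proof of Proposition 5.3 is the usual minimal-model argument for the AGM postulates [4, 7, 9], which here replaces the appeal in [3] to a theorem of Kern-Isberner et al. [10]. The identities (4) are due to Becker et al. [2] and match Delgrande's two forms of forgetting [5]. The operator of Proposition 5.4 realizes Nayak's lexicographic revision by $\bar A$ [12].

On the negative side, Kern-Isberner et al. [11] study the effect of empty layers on equivalence and introduce linear equivalence. The pair $\kappa_2,\kappa_3$ exploits this effect. The order dependence of iterated contraction is discussed by Hild and Spohn [8].

What this article adds is the joint treatment of five classes through $\delta$, the single family $\kappa_t$, and the resulting corrections and refinements of the table.

## 8. Conclusions and Future Work

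The evaluation rests on equations (2) and (3) and on one array of eight ranks. The proof also shows what a strategy can influence. No choice of $\delta$ secures any of the nine postulates of Proposition 6.1, whereas a suitable choice secures (E) and (LE) together. Theorem 4.1(a) characterizes the strategies that satisfy (BE). Corresponding characterizations for the entries ◐ not covered by (a) are a natural next step.
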